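# A Short Proof of the Hierarchy of Bounds for the Chance-Constrained Set Multicover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chance-constrained set multicover problem asks for a cheapest family of unreliable sets that covers every item often enough with high probability. Yao, Fan and Krokhmal solve it exactly by means of a hierarchy of alternating bounds on the failure probability. We prove their theorem in full by expanding one product. Because $1+q(u+s)=(1-q+qu)+q(1+s)$, the errors of all the bounds can be read from a single polynomial whose coefficients are visibly nonnegative. The argument needs no inclusion–exclusion principle, Bonferroni inequality, alternating binomial identity or calculus. The same product gives their exact linear reformulation. We also show that their monotonicity hypothesis says that the expected coverage is at most one, and we replace it by a sharp threshold.

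## 1. Introduction

This paper concerns the *chance-constrained set multicover problem* (CC-SMCP) of Yao et al. (2024):

$$
\begin{aligned}
\textbf{[CC-SMCP]}\qquad \min_x\quad & \sum_{j\in[n]}c_jx_j\\
\text{s.t.}\quad & \mathbb P\Big[\sum_{j\in[n]}\tilde a_{ij}x_j\ge k_i\Big]\ge 1-\epsilon_i,\quad i\in[m],\\
& x\in B\subseteq\{0,1\}^n .
\end{aligned}
$$

Here $[n]=\{1,\dots,n\}$, and $x_j=1$ means that set $j$ is bought at cost $c_j$. The Bernoulli variable $\tilde a_{ij}$ records whether set $j$ covers item $i$. Item $i$ needs $k_i$ covers and tolerates a failure probability $\epsilon_i$, while $B$ collects the deterministic restrictions. In a typical application the sets are emergency stations and the items are districts that need backup service.

Yao et al. write each chance constraint as an exponentially large linear system (their Theorem 1). They then bound the failure probability from above and below by polynomials of lower degree (their Theorem 2). Their outer-approximation algorithm rests on this hierarchy of bounds, which we regard as their main theorem. Both theorems are proved here from first principles, under their original numbers.

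### 1.1. Literature review on chance-constrained set covering problems

For $k_i=1$ and independent coverage, taking logarithms makes the chance constraint linear (Haight et al. 2000, Fischetti and Monaci 2012, Ahmed and Papageorgiou 2013). For larger $k_i$, Yao et al. (2024) split the failure event according to which sets succeed. They apply inclusion–exclusion to each piece, quote the Bonferroni inequalities for a union to control each truncation, and regroup the terms. The sign of the error thus comes from a cited result.

### 1.2. Literature review on Bonferroni inequalities

The alternating bounds are sums of the classical Bonferroni–Jordan inequalities for $\mathbb P[Z=d]$, where $Z$ counts how many of $n$ events occur (Takács 1967, Galambos and Simonelli 1996). Earlier proofs of those inequalities are therefore the proper benchmark.

The simplest elementary proof known to us is the indicator method. See Walker (1981) and Grinberg (2020, Theorem 3.46), and Freiberg (2026, Section 7) for a recent use. One identifies the intersection sums with the moments $\mathbb E\binom Z\ell$ and establishes the identities

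$$
\binom{d+r}{d}\binom{Z}{d+r}=\binom Zd\binom{Z-d}{r},
\qquad
\sum_{r=0}^t(-1)^r\binom Nr=(-1)^t\binom{N-1}{t}\quad(N\ge1).
\tag{1}
$$

One then treats $Z<d$, $Z=d$ and $Z>d$ separately and averages. Adler et al. (2025) handle $\mathbb P[Z\ge k]$ in this way, with two inductions. Dohmen (2002) treats unions by an injection. An analytic alternative applies Taylor's theorem with remainder to the derivatives of the probability generating function (cf. Daley and Vere-Jones 2003, Section 5.2).

We borrow two ideas. The first is that shifting the argument of a generating function gives the *exact* sieve formulas (Wilf 1994, Section 4.2; see also Ding and Seneta 2015). The second is that a family of alternating inequalities can be encoded as an identity $M(s)=P(s)+(1+s)Q(s)$ in which $Q$ has nonnegative coefficients. This is the polynomial form of the Morse inequalities (Bott 1982). Topological arguments for Bonferroni bounds appear in Naiman and Wynn (1997).

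### 1.3. Contributions

1. We obtain the exact failure probability and all its alternating bounds from one expansion of one product. The identities (1), the case distinction and Taylor's theorem all become unnecessary.
2. We derive the exact linear reformulation from the same product, by a classical generating-function calculation.
3. We identify the monotonicity hypothesis of Yao et al. as a condition on the mean, and weaken it to the best possible condition of that form.

The novelty claimed in item 1 is the derivation only. We are not aware of an earlier appearance of it, although in so old a subject one cannot be excluded.

Section 2 states and discusses the results, Section 3 concludes, and Appendix A contains the complete proofs.

## 2. Deterministic Reformulations and Bounds

### 2.1. Equivalent reformulation

Fix one item and drop its index. Let $\tilde a_1,\dots,\tilde a_n$ be independent Bernoulli variables with success probabilities $p_1,\dots,p_n\in[0,1]$. Let $x\in\{0,1\}^n$ and $k\in[n]$. Table 1 lists the notation, with the dependence on $x$ suppressed.

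**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $Z$ | number of covers, $\sum_j\tilde a_jx_j$ |
| $X$ | set of $x\in\{0,1\}^n$ with $\mathbb P[Z\ge k]\ge1-\epsilon$ |
| $q_j$ | $p_jx_j$, a number in $[0,1]$ |
| $\mu$ | expected coverage, $\sum_jq_j$ |
| $A_T$ | event that $\tilde a_jx_j=1$ for all $j\in T$; its probability is $\prod_{j\in T}q_j$ |
| $h_\ell$ | sum of $\mathbb P[A_T]$ over the $\ell$-element sets $T\subseteq[n]$; thus $h_0=1$, and $h_\ell=0$ for $\ell>n$ |

We work with the polynomial

$$
H(z):=\prod_{j=1}^n(1+q_jz)=\sum_{\ell\ge0}h_\ell z^\ell .
\tag{2}
$$

By independence, its shift is the generating function $\mathbb E[u^Z]$:

$$
H(u-1)=\prod_{j=1}^n(1-q_j+q_ju)=\sum_{d\ge0}\mathbb P[Z=d]\,u^d .
\tag{3}
$$

Passing to the generating function of the tails, as in Feller (1968, Section XI.1), gives a classical formula.

**Lemma 1.** *The cover probability is*

$$
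\mathbb P[Z\ge k]=\sum_{\ell=k}^n(-1)^{\ell-k}\binom{\ell-1}{k-1}h_\ell .
$$

The linearization of Glover and Woolsey (1974) turns this formula into a binary linear system.

**Theorem 1** (Yao et al. 2024). *A vector $x\in\{0,1\}^n$ lies in $X$ if and only if there are $y_T\in\{0,1\}$, indexed by the sets $T\subseteq[n]$ with $|T|\ge k$, such that*

$$
\sum_{|T|\ge k}(-1)^{|T|-k}\binom{|T|-1}{k-1}\Big(\prod_{j\in T}p_j\Big)y_T\ge1-\epsilon,
\tag{4}
$$

$$
|T|\,y_T\le\sum_{j\in T}x_j\le|T|-1+y_T\qquad\text{for all such }T.
\tag{5}
$$

### 2.2. Outer approximations

For integers $r,d,t\ge0$, put

$$
b_{r,d}:=\binom{d+r}{d}h_{d+r},\qquad
g_{t,d}:=\sum_{r=0}^t(-1)^rb_{r,d},\qquad
g_t:=\sum_{d=0}^{k-1}g_{t,d}.
$$

Since $h_\ell=0$ for $\ell>n$, the substitution $\ell=d+r$ shows that $g_t$ is the function $g_t(x)$ of Yao et al.

**Theorem 2** (Yao et al. 2024).

(a) *We have $\mathbb P[Z\le k-1]=g_n$. Moreover, $g_n\le g_t$ for every even $t\ge0$, and $g_n\ge g_t$ for every odd $t\ge1$.*

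(b) *Suppose that, for every $S\subseteq[n]$ and every $\ell$ with $|S|\le\ell<n$,*

$$
\sum_{T\supseteq S,\ |T|=\ell}\mathbb P[A_T]\ \ge\sum_{T\supseteq S,\ |T|=\ell+1}\mathbb P[A_T].
\tag{6}
$$

*Then*

$$
g_1\le g_3\le g_5\le\cdots\le g_n\le\cdots\le g_4\le g_2\le g_0 .
\tag{7}
$$

The proof, in Appendix A.3, does not use Lemma 1 or Theorem 1. By part (a), the sets $\{x\in\{0,1\}^n:g_t\le\epsilon\}$ with odd $t$ contain $X$. These are the relaxations used in the outer-approximation algorithm.

**Remark 1** (Where the saving comes from). The indicator method evaluates each error in closed form, by (1), in order to learn its sign. Our proof evaluates no error. It identifies $(-1)^t(g_{t,d}-\mathbb P[Z=d])$ as a coefficient of a polynomial built from $q_j$, $1-q_j$ and two indeterminates by addition and multiplication. The signs of the coefficients give the bounds, and the degree gives the exact formula.

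**Remark 2** (Dependent coverage). As in the classical inequalities, independence can be dropped from Lemma 1 and Theorem 2, with $h_\ell$ still defined through the probabilities $\mathbb P[A_T]$. Take $H(z):=\mathbb E\prod_j(1+\tilde a_jx_jz)$, so that $H(z)=\sum_\ell h_\ell z^\ell$ and $H(u-1)=\mathbb E[u^Z]$. To obtain identity (A.1) below, expand the product with $\tilde a_jx_j$ in place of $q_j$ and take expectations. The remaining steps are unchanged.

For independent coverage, monotonicity can be guaranteed from the mean alone. The next result is a supplement and is not needed for Theorem 2.

**Proposition 1.**

(a) *Condition (6) holds if and only if $\mu\le1$.*

(b) *If $t\ge0$ and $\mu\le t+2$, then $(-1)^t(g_t-g_{t+2})\ge0$. In particular, the upper bounds in (7) are monotone when $\mu\le2$, and the lower bounds are monotone when $\mu\le3$.*

(c) *For every $k\ge1$, $t\ge0$ and real $\mu>t+2$, there is an instance with expected coverage $\mu$ in which $(-1)^t(g_t-g_{t+2})<0$.*

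**Remark 3** (Feasible points). Markov's inequality gives $\mu\ge k(1-\epsilon)$ on $X$. Hence no feasible point satisfies (6) when $k\ge2$ and $\epsilon<1/2$. Proposition 1(b) applies at every point once $t\ge\mu-2$.

## 3. Conclusion

The exact reformulation of CC-SMCP and its alternating bounds both come from the product $\prod_j(1+p_jx_jz)$. Substituting $z=u-1$ gives the distribution of the coverage. Substituting $z=u+s$ and splitting each factor into two parts with nonnegative coefficients gives all the bounds together. Under independence, the bounds of each parity improve monotonically once $t\ge\mu-2$, and this threshold is sharp.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Subtract $1$ from (3) and divide by $u-1$. By (2),

$$
\sum_{\ell\ge1}h_\ell(u-1)^{\ell-1}=\sum_{d\ge1}\mathbb P[Z=d]\,(1+u+\dots+u^{d-1}).
$$

Comparing the coefficients of $u^{k-1}$ gives the lemma. ∎

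### A.2. Proof of Theorem 1

If $x_j=1$ for all $j\in T$, the only binary solution of (5) is $y_T=1$. Otherwise the only one is $y_T=0$. So (5) says exactly that $y_T=\prod_{j\in T}x_j$. By Lemma 1, the left side of (4) is then $\mathbb P[Z\ge k]$. ∎

### A.3. Proof of Theorem 2

(a) Multiply out

$$
H(u+s)=\prod_{j=1}^n\big[(1-q_j+q_ju)+q_j(1+s)\big].
$$

Choosing the first summand in every bracket gives $H(u-1)$, and every other choice contains a factor $1+s$. Since $0\le q_j\le1$, it follows that

$$
H(u+s)=H(u-1)+(1+s)R(u,s),
\tag{A.1}
$$

where $R$ is a polynomial of degree less than $n$ with nonnegative coefficients.

By (2) and the binomial theorem, $H(u+s)=\sum_{d,r}b_{r,d}\,u^ds^r$. Multiply (A.1) by the formal series $(1+s)^{-1}=1-s+s^2-\cdots$ and take the coefficient of $u^ds^t$, using (3):

$$
(-1)^tg_{t,d}=(-1)^t\,\mathbb P[Z=d]+[u^ds^t]R .
$$

The last term is nonnegative, and it is zero for $t\ge n$. Summing over $d<k$ proves (a).

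(b) Take $\ell=d+r<n$ and sum (6) over all $S$ of size $d$. Each $T$ contains $\binom{|T|}{d}$ such sets, so $b_{r,d}\ge b_{r+1,d}$. This also holds for $d+r\ge n$, where $b_{r+1,d}=0$. By the definition of $g_t$,

$$
(-1)^t(g_t-g_{t+2})=\sum_{d<k}\big(b_{t+1,d}-b_{t+2,d}\big).
\tag{A.2}
$$

The right side is nonnegative, which together with (a) gives (7). ∎

### A.4. Proof of Proposition 1

We use a standard double count for elementary symmetric polynomials. For $S\subseteq[n]$, let $\sigma_r(S)$ be the sum of $\mathbb P[A_T]$ over all $T\supseteq S$ with $|T\setminus S|=r$. A superset of $S$ with $r+1$ extra elements arises in exactly $r+1$ ways by adding one element to such a $T$. Therefore

$$
(r+1)\,\sigma_{r+1}(S)=\sum_{T\supseteq S,\ |T\setminus S|=r}\mathbb P[A_T]\sum_{j\notin T}q_j\ \le\ \mu\,\sigma_r(S).
\tag{A.3}
$$

(a) If $\mu\le1$, then (A.3) gives $\sigma_{r+1}(S)\le\sigma_r(S)$, which is (6). Conversely, (6) with $S=\varnothing$ and $\ell=0$ reads $1\ge\mu$.

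(b) Take $r=t+1$ in (A.3) and sum over all $S$ of size $d$. This gives $(t+2)\,b_{t+2,d}\le\mu\,b_{t+1,d}$. If $\mu\le t+2$, every summand in the identity (A.2) is therefore nonnegative.

(c) For large $n$, take $x_j=1$ and $p_j=\mu/n$ for all $j$. Then $h_\ell=\binom n\ell(\mu/n)^\ell$, so for each $d<k$,

$$
\frac{b_{t+2,d}}{b_{t+1,d}}=\frac{n-d-t-1}{n}\cdot\frac{\mu}{t+2}.
$$

As $n\to\infty$, these $k$ ratios tend to $\mu/(t+2)>1$. For sufficiently large $n$, every summand in (A.2) is thus negative. ∎
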